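# A Short Proof and a Correction of the Breakdown Formula for Multivariate Regression S-Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Van Aelst and Willems (2005) state that the S-estimators of multivariate regression and scatter both have breakdown point $\min(\lceil nr\rceil,\lceil n-nr\rceil-k)/n$. Here $r$ is the normalized level of the constraint, and $k<\lceil n-nr\rceil$ is the largest number of observations on a hyperplane through the origin. We merge the two parameters into one matrix and use a single compactness argument to prove existence of the estimators and the stated value as a lower bound. The stated equalities can fail, even for data in general position. Counting nonexistence as breakdown, we determine exactly when both hold and prove them in all those cases, which include every $r\le (n-k)/(2n)$. In the remaining cases we find the correct value for the scatter estimator.

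*Key words and phrases:* Breakdown point, compactness, exact fit, S-estimator.

## 1. Introduction

In the multivariate regression model $\mathbf y=\mathcal B^t\mathbf x+\boldsymbol\epsilon$, a response in $\mathbb R^q$ depends on a predictor in $\mathbb R^p$ and on an error with scatter matrix $\Sigma$. An S-estimator fits $(\mathcal B,\Sigma)$ by minimizing the determinant of the scatter under a constraint on a bounded loss of the residuals. Its breakdown point measures how many observations must be replaced before the fit can degenerate.

S-estimators are due to Rousseeuw and Yohai (1984) for a single response. Davies (1987), Lopuhaä (1989) and Lopuhaä and Rousseeuw (1991) developed the theory for location and scatter. For multivariate regression, Van Aelst and Willems (2005, Theorem 1) stated an exact breakdown formula. They deferred its proof to a technical report (Van Aelst and Willems (2004)), which we have not been able to consult. Kudraszow and Maronna (2011) gave a related lower bound for MM-estimators. Müller (2013) treated trimmed estimators through the $d$-fullness criterion of Vandev (1993).

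The closest later work is that of Lopuhaä, Gares and Ruiz-Gazen (2023), on existence and breakdown of S-estimators with structured covariance matrices. Their compactness argument (Lemma 1 of the preprint) follows Lopuhaä (1989) and has three stages. It bounds the smallest eigenvalue of the scatter through the widths of strips containing many observations, then the largest eigenvalue, and then the regression coefficients.

In this paper we write the residual distance of $\mathbf z=(\mathbf x,\mathbf y)$ as $\|A\mathbf z\|$ for a single matrix $A$. The three stages then reduce to one fact: matrices that are bounded on a spanning set form a bounded set. This yields existence, both lower bounds, and the breakdown of the coefficients under leverage points. The proof needs no strips, volumes, equivariance or derivatives, and it uses no earlier result on robust estimation.

The parametrization is borrowed from the theory of minimum volume ellipsoids (Boyd and Vandenberghe (2004, Section 8.4.1)). Counting the well-fitted points, comparing with a fixed fit, and placing outliers at one point or on a hyperplane are classical devices; see Rousseeuw and Leroy (1987) and Lopuhaä and Rousseeuw (1991).

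The theorem of Van Aelst and Willems cannot be proved exactly as printed, because its equalities have counterexamples. We prove its lower bound with no added hypothesis, and we prove its full conclusion in every case in which that conclusion is true.

Section 2 contains the definitions and results, and Section 3 the proofs. Two counterexamples follow in Section 4, and Section 5 closes with remarks.

## 2. Definitions and Breakdown Properties

Let $\mathcal Z_n=\{\mathbf z_i=(\mathbf x_i,\mathbf y_i);\ i=1,\dots,n\}\subset\mathbb R^{p+q}$, with $p,q\ge1$. Points are column vectors and are counted with multiplicity. We write $\mathrm{PDS}(q)$ for the positive definite symmetric $q\times q$ matrices, and $\|\cdot\|$ for the Euclidean and operator norms. The loss $\rho:[0,\infty)\to[0,\infty)$ satisfies two conditions:

1. $\rho$ is continuous and $\rho(0)=0$;
2. for some $0<c<\infty$, $\rho$ increases strictly on $[0,c]$ and is constant beyond $c$.

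Fix $0<b<\rho(\infty)$ and put $r=b/\rho(\infty)$.

**Definition 1.** An S-estimate $(\widehat{\mathcal B}_n,\widehat\Sigma_n)$ is a pair $(B,C)\in\mathbb R^{p\times q}\times\mathrm{PDS}(q)$ with the smallest $\det C$ among those satisfying
$$\frac1n\sum_{i=1}^n\rho\Big([(\mathbf y_i-B^t\mathbf x_i)^tC^{-1}(\mathbf y_i-B^t\mathbf x_i)]^{1/2}\Big)=b .$$

We use the replacement breakdown point of Donoho and Huber (1983). Let $\mathcal Z_n'$ range over the samples obtained by replacing at most $m$ observations by arbitrary points of $\mathbb R^{p+q}$. The estimator $\widehat{\mathcal B}_n$ breaks down if it is unbounded over these samples. The estimator $\widehat\Sigma_n$ breaks down if its eigenvalues are not bounded away from $0$ and $\infty$. In each case $\epsilon_n^*$ is the smallest such fraction $m/n$.

If some $\mathcal Z_n'$ has no S-estimate, we count this as breakdown of both estimators. Section 5 shows that the printed formula needs this convention. If there are several S-estimates, the results hold for every choice among them.

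Hyperplanes pass through the origin, in agreement with the value $p+q-1$ that Van Aelst and Willems give for the number of points on a hyperplane in general position. A hyperplane $\{\boldsymbol\alpha^t\mathbf x+\boldsymbol\gamma^t\mathbf y=0\}$ is *vertical* if $\boldsymbol\gamma=\mathbf 0$. Let $k$ be the largest number of observations on a hyperplane, and let $\ell\le k$ be the largest number on a nonvertical one. Put
$$h=\lceil n-nr\rceil=n-\lfloor nr\rfloor,\qquad m^*=\min(\lceil nr\rceil,\,h-k).$$

**Theorem 1.** *Suppose that $k<h$.*

(a) *Every sample obtained by replacing fewer than $m^*$ observations has an S-estimate, and all these estimates lie in one compact subset of $\mathbb R^{p\times q}\times\mathrm{PDS}(q)$. Hence both breakdown points are at least $m^*/n$.*

(b) *The equalities*
$$\epsilon_n^*(\widehat{\mathcal B}_n,\mathcal Z_n)=\epsilon_n^*(\widehat\Sigma_n,\mathcal Z_n)=\frac{m^*}{n}\tag{2.1}$$
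*hold under either of the following conditions:*

- (E1) $\lceil nr\rceil\le h-k$;
- (E2) $\ell=k$, *and in addition $q=1$ or $nr$ is not an integer.*

Condition (E1) holds whenever $r\le(n-k)/(2n)$, so it includes the tuning $r=(n-k)/(2n)$ that maximizes $m^*$. Van Aelst and Willems assert (2.1) under $k<h$ alone. The next result, which is not needed for Theorem 1, shows that part (b) cannot be extended.

**Theorem 2.** *Suppose that $k<h$. Let $e=1$ if $nr$ is an integer and $q\ge2$, and let $e=0$ otherwise. Then*
$$\epsilon_n^*(\widehat\Sigma_n,\mathcal Z_n)=\frac1n\min(\lceil nr\rceil,\ h+e-\ell).\tag{2.2}$$
*In particular, (2.1) is false if neither* (E1) *nor* (E2) *holds.*

## 3. Proofs

Throughout, $k<h$, and we divide $\rho$ and $b$ by $\rho(\infty)$ so that $\rho(\infty)=1$. The word *observation* always refers to the original sample. By the definition of $k$, any $k+1$ observations span $\mathbb R^{p+q}$.

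### 3.1. One matrix for both parameters

For a $q\times(p+q)$ matrix $A=(A_1,A_2)$ with $A_2$ square, put $D(A)=|\det A_2|$. If $D(A)>0$, associate with $A$ the pair
$$B=-(A_2^{-1}A_1)^t,\qquad C=(A_2^tA_2)^{-1}.\tag{3.1}$$
This map is continuous, and each pair $(B,C)$ arises from $A=C^{-1/2}(-B^t,I_q)$. Since $A\mathbf z=A_2(\mathbf y-B^t\mathbf x)$, the residual distance in Definition 1 is $\|A\mathbf z\|$. Also $\det C=D(A)^{-2}$. For a sample $\mathcal Z_n'$, the problem is therefore to maximize $D(A)$ subject to $L(A)=nr$, where
$$L(A)=\sum_{i=1}^n\rho(\|A\mathbf z_i'\|).$$

Call $A$ *feasible* if $L(A)\le nr$, and *optimal* if it maximizes $D$ among feasible matrices. All small matrices are feasible, so an optimal matrix has $D>0$. Say that $A$ *covers* $\mathbf z$ if $\|A\mathbf z\|\le c$. Each uncovered point contributes $1$ to $L(A)$, and so
$$\text{a feasible matrix covers at least } h \text{ points of }\mathcal Z_n'.\tag{3.2}$$

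The first lemma says that relaxing the constraint changes nothing. It applies to every sample used below.

**Lemma 1.** *Suppose that at most $h-\ell$ observations are replaced, or that all new points are nonzero. Then the S-estimates of $\mathcal Z_n'$ are exactly the pairs (3.1) with $A$ optimal.*

*Proof.* Some observation has $\mathbf x_i\ne\mathbf 0$ and so lies on a nonvertical hyperplane. Hence fewer than $\ell$ observations are zero, fewer than $h$ points of $\mathcal Z_n'$ are zero, and more than $nr$ are nonzero.

Let $L(A)<nr$ and $D(A)>0$. Enlarge $A$ slightly and then perturb it, to obtain $A'$ with $L(A')<nr$, $D(A')>D(A)$, and $A'\mathbf z_i'\neq\mathbf 0$ whenever $\mathbf z_i'\ne\mathbf 0$. As $s\to\infty$, $L(sA')$ tends to the number of nonzero points, so $L(sA')=nr$ for some $s>1$. Thus $A$ is strictly improved by a matrix with $L=nr$, and the two constraints give the same maximizers. ∎

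**Lemma 2.** *Let $S\subset\mathbb R^{p+q}$ be finite and $\delta>0$. The set $K(S,\delta)$ of matrices that satisfy $D(A)\ge\delta$ and cover a subset of $S$ spanning $\mathbb R^{p+q}$ is compact.*

*Proof.* For each spanning subset $T$, the function $\max_{\mathbf z\in T}\|A\mathbf z\|$ is a norm in $A$. So $K(S,\delta)$ is a finite union of closed balls, intersected with the closed set $\{D\ge\delta\}$. ∎

### 3.2. Proof of Theorem 1

**Part (a).** Choose $\eta>0$ so small that
$$\sum_{i=1}^n\rho(\eta\|\mathbf y_i\|)+\lceil nr\rceil-1\le nr.\tag{3.3}$$
Let fewer than $m^*$ observations be replaced. By (3.3), the matrix $(0,\eta I_q)$ is feasible. The feasible matrices with $D\ge\eta^q$ therefore form a nonempty closed set.

By (3.2), each of them covers at least $h-(m^*-1)\ge k+1$ observations, and so belongs to $K(\mathcal Z_n,\eta^q)$. By compactness an optimal matrix exists, and every optimal matrix lies in $K(\mathcal Z_n,\eta^q)$. The image of this set under (3.1) is compact and does not depend on $\mathcal Z_n'$. This proves (a).

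**Part (b) under (E1).** Replace $m^*=\lceil nr\rceil$ observations by copies of a point $\mathbf w\ne\mathbf 0$. We may assume that S-estimates exist for every $\mathbf w$, since otherwise both estimators have broken down.

Every feasible $A$ covers $\mathbf w$. Indeed, if it did not, then $\lceil nr\rceil\le L(A)\le nr$. So $nr$ would be an integer, and $A$ would vanish at the remaining $h>k$ observations. This forces $A=0$, which does cover $\mathbf w$.

For the scatter, take $\mathbf w=(\mathbf 0,\mathbf y)$. Every S-estimate satisfies $\mathbf y^tC^{-1}\mathbf y\le c^2$. Its largest eigenvalue is thus at least $\|\mathbf y\|^2/c^2$, which is unbounded in $\mathbf y$.

For the coefficients, note that any $k$ observations span at least a hyperplane. Hence only finitely many hyperplanes contain $k$ observations. Given $M>0$, choose $\mathbf z=(\mathbf x,\mathbf y)$ outside all of them, with $\|\mathbf y\|>M\|\mathbf x\|>0$. Take $\mathbf w=s\mathbf z$ with $s\ge1$.

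The matrix $\tau(-\mathbf y\mathbf x^t/\|\mathbf x\|^2,\ I_q)$ vanishes at $\mathbf w$, so it is feasible for some $\tau>0$ that does not depend on $s$. An optimal $A$ therefore has $D(A)\ge\tau^q$. It covers $\mathbf z$ and, by (3.2), at least $h-m^*\ge k$ observations. These points span $\mathbb R^{p+q}$ by the choice of $\mathbf z$. Thus $A$ lies in the fixed compact set $K(\mathcal Z_n\cup\{\mathbf z\},\tau^q)$, on which $A_2^{-1}$ is bounded. Consequently
$$\|\mathbf y-B^t\mathbf x\|=\|A_2^{-1}A\mathbf z\|\le \frac cs\,\|A_2^{-1}\|\longrightarrow0\qquad(s\to\infty),$$
and $\|B\|>M$ for large $s$.

**Part (b) under (E2).** We may assume that (E1) fails, so that $m^*=h-k$. Let $H=\{\boldsymbol\alpha^t\mathbf x+\boldsymbol\gamma^t\mathbf y=0\}$, with $\boldsymbol\gamma\neq\mathbf 0$, contain $k$ observations. Replace $h-k$ of the others by nonzero points of $H$, which leaves $\lfloor nr\rfloor$ points outside $H$. Choose a $(q-1)\times q$ matrix $G$ whose rows complete $\boldsymbol\gamma^t$ to a basis, and put
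$$A_s=\begin{pmatrix}s\boldsymbol\alpha^t&s\boldsymbol\gamma^t\\0&\tau G\end{pmatrix}.$$
For every $s>0$,
$$L(A_s)\le\#\{i:\mathbf z_i'\notin H\}+\sum_{\mathbf z_i'\in H}\rho(\tau\|G\mathbf y_i'\|).\tag{3.4}$$
If $q=1$, the sum is zero. If $nr$ is not an integer, the sum is below $nr-\lfloor nr\rfloor$ for a small $\tau>0$. In both cases every $A_s$ is feasible, while $D(A_s)\to\infty$. So there is no S-estimate, and both estimators break down. ∎

### 3.3. Proof of Theorem 2

**Upper bound.** The argument with $\mathbf w=(\mathbf 0,\mathbf y)$ used only $k<h$. So $\lceil nr\rceil$ replacements always break down $\widehat\Sigma_n$.

Next take a nonvertical hyperplane $H$ with $\ell$ observations, and replace $h+e-\ell$ of the others by nonzero points of $H$. This is possible because $h+e\le n$. The number of points left outside $H$ is $\lfloor nr\rfloor-e$, which is at most $nr$, and is strictly smaller if $q\ge2$. As before, (3.4) shows that there is no S-estimate.

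**Lower bound.** Replace $m<\min(\lceil nr\rceil,h+e-\ell)$ observations. By (3.3), we need only consider feasible matrices $A$ with $D(A)\ge\eta^q$. Let $V$ be the span of the unreplaced observations covered by such an $A$. We claim that $V$ contains $Y=\{\mathbf 0\}\times\mathbb R^q$.

If not, $V$ lies in a nonvertical hyperplane, so $A$ covers at most $\ell+m\le h+e-1$ points of $\mathcal Z_n'$. By (3.2), it follows that $e=1$ and that $A$ covers exactly $h$ points, $\ell$ of them unreplaced. The $nr$ uncovered points exhaust the constraint, so all covered points of $\mathcal Z_n'$ lie in $\ker A$.

This kernel has dimension $p\le p+q-2$. Some hyperplane therefore contains both $\ker A$ and an observation outside it. That hyperplane contains at least $\ell+1$ observations, and it is nonvertical because $\ker A+Y=\mathbb R^{p+q}$. This contradiction proves the claim.

A matrix that covers a finite set is bounded on the span of that set, with a norm bound depending only on the set and on $c$. As $\mathcal Z_n$ has finitely many subsets, the claim bounds $A_2$ uniformly over $\mathcal Z_n'$. Together with $D(A)\ge\eta^q$, this confines $C$ to a fixed compact subset of $\mathrm{PDS}(q)$.

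It remains to show existence. Fix $\mathcal Z_n'$, and let $P$ be the orthogonal projection onto the span of its points covered by $A$. This span contains $Y$, so $D(AP)=D(A)$. Moreover $L(AP)\le L(A)$, since the covered points keep their losses and the others already had the maximal loss. Finally, $\|AP\|$ is bounded in terms of $\mathcal Z_n'$ and $c$. We may therefore maximize $D$ over a compact set of feasible matrices, and an optimal matrix exists. This proves (2.2).

If (E1) fails, then $m^*=h-k<\lceil nr\rceil$. If (E2) also fails, then $\ell<k$ or $e=1$, so (2.2) exceeds $m^*/n$. ∎

## 4. Examples

Both examples use $r=1/2$ and any admissible loss, such as the biweight.

### 4.1. Data in general position

Take the bivariate location model with $p=1$, $q=2$, $n=6$, $x_i=1$ and $\mathbf y_i=(i,i^2)^t$. Any three observations are linearly independent, so $k=\ell=2<h=3$. Formula (2.1) gives $1/6$, whereas $\epsilon_n^*(\widehat\Sigma_n,\mathcal Z_n)=2/6$ by Theorem 2.

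One replacement can put three responses on a line, but the fitted ellipse cannot collapse onto that line. The three points off the line would exhaust the constraint. The three points on it would then all need zero residuals, which is impossible because two of them are distinct observations with the same predictor.

### 4.2. Data on a vertical hyperplane

Take $p=q=1$ and the five observations $(0,1)$, $(0,2)$, $(1,1)$, $(1,2)$, $(1,3)$. The line $x=0$ gives $k=2<h=3$, while $\ell=1$. Formula (2.1) gives $1/5$, whereas $\epsilon_n^*(\widehat\Sigma_n,\mathcal Z_n)=2/5$. The two points on $x=0$ have residuals $1$ and $2$ for every slope, so they cannot help to produce an exact fit.

## 5. Remarks

Formula (2.1) requires that nonexistence be counted as breakdown. To see this, take $p=q=1$, $n=4$, $r=1/2$ and $\mathbf z_i=(1,i)$, so that $m^*=1$ and (E2) holds. After one replacement, any optimal matrix has $|A_2|\ge\eta$ by (3.3) and covers an observation by (3.2). Hence $|B|\le4+c/\eta$ whenever an S-estimate exists. With one replacement, the coefficient can break down only by ceasing to be defined.

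When neither (E1) nor (E2) holds, Theorem 1(a) still bounds the breakdown point of $\widehat{\mathcal B}_n$ from below by $m^*/n$. We have not determined its exact value in those cases.
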